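# Refereed Learning Without Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In refereed learning, introduced by Canetti, Linder and Wagaman, a verifier consults two competing provers, one of which is honest. Their protocols settle disputes with an exact query to the ground truth or to the probability mass function. We ask what a $\mathrm{poly}(d)$-time verifier can do when it has only random samples from a distribution $\mathcal D$ on $\{0,1\}^d$.

Our main result is an unconditionally sound protocol for applying any *nonexpansive circuit*, of exponential width and polynomial depth, to the vector $\sqrt{\mathcal D}$. For error $\varepsilon$, the verifier draws $O(1/\varepsilon^2)$ samples. It follows that **competing provers turn classical samples into quantum examples**: a classical polynomial-time verifier with $O(n)$ samples can simulate any polynomial-size quantum algorithm on $n$ quantum examples. The verifier can also learn $\mathcal D$ up to relabeling from $O(1/\varepsilon^2)$ samples, where a single prover requires $\Omega(2^{d/2})$.

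We also prove two exponential lower bounds. The first shows that the private channels used by our protocol are necessary. The second holds for all refereed protocols, and gives a natural task on which one query is worth exponentially many samples or bits of communication.

## 1 Introduction

A party that wants to check a claim about a population rarely has enough data to repeat the analysis behind it. An untrusted prover helps only to a point. Even verifying that a distribution on $N=2^d$ points is uniform takes $\Omega(\sqrt N)$ samples [CG18].

Canetti, Linder and Wagaman [CLW25] showed that two *competing* provers can be far more useful. Their verifier computes exponentially long sums, samples from sparse sets and compares models, all in time $\mathrm{poly}(d)$. It narrows each disagreement down to one point, and then queries the ground truth or the probability mass function (PMF) there.

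For observational data neither query is available. The authors show that, without these queries, additive error $\eta$ costs $\Omega(1/\eta)$ samples. This rules out purely multiplicative error, but leaves open the power of the model when some additive error is acceptable.

If communication is unlimited, the answer is simple. Each prover sends a table of $\mathcal D$, and the verifier selects an accurate table with $O(1/\varepsilon^2)$ samples. But the tables have $2^d$ entries. Bisection does not shorten them, because a cheater can steer the dispute to a point that the verifier will never sample. Can an *efficient* verifier referee a global computation on a distribution that it can only sample?

### 1.1 This work

We show that it can, for a broad class of computations, and we prove that some restriction on the class is unavoidable.

**A motivating example.** A laboratory holds a few random labeled records. It wants to know how much of the label can be explained by $\ell_1$-regularized regression on all $2^d$ interactions among $d$ binary features. The best model may have exponentially many nonzero coefficients, so no prover can send it, and the laboratory cannot request labels of its choice. Our protocol answers the question with a constant number of records. With one prover, or with two provers who debate in public, the cost is exponential.

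#### 1.1.1 Defining nonexpansive computation

We represent $\mathcal D$ by the unit vector $\sqrt{\mathcal D}$. A *nonexpansive circuit* has exponentially many real-valued wires. Each layer pairs up the wires and applies to each pair a map that fixes the origin and does not increase Euclidean distances. Rotations, comparators and soft thresholds are all allowed. The circuit therefore can compute Fourier transforms, run quantum algorithms and sort.

#### 1.1.2 Our results

**Protocols.** Our main theorem is a counterpart of the certifiable sample protocol of [CLW25] that makes no queries.

> **Theorem 1.1** (Theorem 4.1, informal). For any nonexpansive circuit $F$ of polynomial depth, a polynomial-time verifier with two competing provers can sample, up to error $\varepsilon$, according to the squared entries of $F(\sqrt{\mathcal D})$. It draws $O(1/\varepsilon^2)$ samples from $\mathcal D$.

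The sample bound is optimal, and is independent of the dimension and of the circuit. The honest prover needs only an approximation of $\mathcal D$, and its runtime is nearly linear in the size of the circuit. We derive three applications.

- **Quantum examples.** A quantum algorithm on $n$ copies of $\sum_x\sqrt{\mathcal D(x)}\,|x\rangle$ can be simulated to constant accuracy with $O(n)$ classical samples. All parties and messages are classical.
- **Label-invariant properties.** The verifier learns the sorted probabilities of $\mathcal D$ to total variation distance $\varepsilon$ from $O(1/\varepsilon^2)$ samples. This approximately determines the distance to every label-invariant property. For constant $\varepsilon$, such tasks take $\Theta(N/\log N)$ samples without provers [VV11] and $\widetilde\Theta(\sqrt N)$ with one prover [CG18, HR22].
- **Regression with $2^d$ features.** The motivating example is solved with $O(1/\varepsilon^2)$ labeled examples.

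**Lower bounds.** If the provers see each other's messages, the regression task requires $2^{\Omega(d)}$ examples or bits of communication (Theorem 5.1). Even private channels have limits.

> **Theorem 1.2** (Corollary 5.6, informal). Consider deciding whether the ground truth is an $\mathbb F_2$-polynomial of degree at most $d/3$, or is $1/4$-far from all of them. One query and $\mathrm{poly}(d)$ communication suffice. With random examples alone, every refereed protocol needs $2^{\Omega(d)}$ examples or bits.

These results do not give a full characterization of what can be refereed from samples, and we do not optimize the exponents in the lower bounds. As in the main protocols of [CLW25], our honest provers take exponential time.

#### 1.1.3 Our techniques

**Strategies as vectors.** We question a prover about a layer of the circuit in such a way that *every* strategy defines a vector of norm at most one. One question to each prover then gives a bounded, unbiased estimate of the squared distance between one prover's layer and the image of the other prover's previous layer.

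**Telescoping payments.** Each prover is charged this distance. Let $u_t$ and $v_t$ be the malicious and honest vectors at layer $t$, and let $e_t=\|u_t-v_t\|^2$. The malicious prover's net income is

$$\sum_t\Big(\|v_t-F_t(u_{t-1})\|^2-\|u_t-F_t(v_{t-1})\|^2\Big)\le\sum_t(e_{t-1}-e_t)=e_0-e_T.$$

A lie about an internal layer thus costs at least as much as it earns by framing the honest prover. Real samples are needed only to charge for $e_0$. A prover that breaks even must then be accurate at the output, although the verifier never locates a lie.

**Lower bounds.** The value of a public debate is close to a function with bounded third derivatives, so it is insensitive to the Fourier structure that our protocol detects. For general protocols, linear programming duality gives a small nonnegative factorization of a shifted distance matrix. We refute it by approximating smoothed nonnegative functions by squares of low-degree polynomials, with exponentially small error.

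### 1.2 Related work

Privately questioning competing provers about neighboring stages of a computation goes back to Feige and Kilian [FK97] and to refereed delegation [CRR13]. Those protocols use algebraic encodings of an input that the verifier can read exactly. Debate protocols for stochastic oracles [BIP24] let the verifier query the disputed location, and their transcripts are as long as the computation.

Single-prover verification from samples is studied in [CG18, GRSY21, HR22, HR24]. Canonne et al. [CPSTY26] verify *farness* claims with constantly many samples. They also note that the $\Omega(\sqrt N)$ bound for uniformity persists with several provers who all argue the same side. Caro et al. [CHINS24] let a classical verifier delegate agnostic parity learning and Fourier-sparse learning to a quantum prover, under conditions on the spectrum. Their prover is efficient. Our simulation applies to arbitrary algorithms and distributions, which is impossible with one prover because constantly many quantum examples test uniformity.

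Several ingredients are borrowed. The estimator in Lemma 3.2 adapts importance sampling from classical simulation of quantum states [VdN11]. The score in Lemma 3.3 is that of $\rho$-estimation [BB18]. Section 5.1 combines Lindeberg's method with soft maxima, as in [Cha05]. Section 5.2 draws on the sequence form of games [KMS96], on extension complexity and its use of low-degree squares [Yan91, LRS15], on pseudo-calibration [BHKKMP16], and on complex-analytic estimates for the noise operator [MN14].

### 1.3 Organization

Section 2 gives the definitions and Section 3 develops our tools. Section 4 proves the main theorem. Section 5 contains the lower bounds, and Section 6 the applications.

## 2 Framework for refereed learning without queries

Let $N=2^d$. The verifier $\mathcal V$ accesses $\mathcal D$ only through independent samples. It interacts with provers $\mathcal P_0,\mathcal P_1$, at least one of which is honest. A malicious prover is computationally unbounded, and knows $\mathcal D$ and the honest prover's input.

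Each prover sees only its own conversation with $\mathcal V$. A protocol is *open* if instead both provers see all messages. In both cases the verifier's coins and samples are private. A protocol *distinguishes* two sets of inputs if it answers correctly with probability at least $2/3$, whichever prover is honest. Communication is counted in the worst case, and every message costs at least one bit.

**Definition 2.1** (Nonexpansive circuit). A *nonexpansive circuit* of depth $T\ge1$ on wires $\{0,1\}^w$, with $w\ge d$, is a composition $F=F_T\circ\dots\circ F_1$ of maps on $\mathbb R^{\{0,1\}^w}$. Layer $t$ has a coordinate $j_t\in[w]$. To each pair of wires differing only in coordinate $j_t$, it applies a gate $g:\mathbb R^2\to\mathbb R^2$, which may depend on the pair, such that

$$g(0)=0\qquad\text{and}\qquad\|g(a)-g(a')\|\le\|a-a'\|.$$

We assume that any gate can be evaluated to $B$ bits in time $\mathrm{poly}(w,T,B)$.

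Each $F_t$ is 1-Lipschitz in the Euclidean norm and fixes $0$. The input $\sqrt{\mathcal D}$ has value $\sqrt{\mathcal D(x)}$ on wire $x0^{w-d}$, and $0$ elsewhere. The *output measure* is $F[\mathcal D](z)=F(\sqrt{\mathcal D})(z)^2$, which has total mass at most $1$. For a measure $\nu$, write $\nu(\varphi)=\sum_z\nu(z)\varphi(z)$.

**Definition 2.2** (Regression gain). Let $x\in\{0,1\}^d$ be uniform, with a label $y\in\{\pm1\}$ of conditional mean $\mu(x)$. Let $h_\alpha=\sum_s\alpha_s\chi_s$, where $\chi_s$ ranges over all parities. For $\lambda\ge0$, define

$$\mathrm{gain}_\lambda(\mu)=1-\min_\alpha\Big\{\mathbb E\big(y-h_\alpha(x)\big)^2+2\lambda\|\alpha\|_1\Big\}=\sum_s\big(|\hat\mu(s)|-\lambda\big)_+^2.$$

The last equality follows from Parseval's identity by minimizing in each coordinate.

## 3 Tools for refereed learning without queries

### 3.1 Probes and distance estimation

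Fix a circuit and set $j_{T+1}=1$. *Level $t$* refers to the wire values after $t$ layers. A probe reveals a wire one bit at a time, and asks for a forecast before each bit.

> **Protocol 1 (probe).** The verifier holds levels $t_0,t_1\in\{0,\dots,T\}$. It also secretly holds either a wire $z$ or the identity of a *leader*.
>
> 1. $\mathcal V$ sends $t_b$ to $\mathcal P_b$. The *hidden coordinate* of $\mathcal P_b$ is $j_{t_b+1}$.
> 2. For $i=1,\dots,w$:
>    - Each prover announces a probability that $z_i=1$. At its hidden coordinate, the announcement is taken to be $1/2$.
>    - If there is a leader, $\mathcal V$ draws $z_i$ with the leader's probability.
>    - $\mathcal V$ sends $z_i$ to each prover whose hidden coordinate is not $i$.
> 3. Each prover sends $(\rho_0,\rho_1)$ with $\rho_0^2+\rho_1^2\le1$. At level $0$, both numbers must be nonnegative.
>
> All numbers have $B$ bits. Missing or illegal messages are replaced by zeros.

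Fix a deterministic strategy and a level with hidden coordinate $j$. For a wire $z$, let $\pi(z)$ be the product of the probabilities that the strategy assigns to the bits of $z$, and let

$$a(z)=\sqrt{2\pi(z)}\;\rho_{z_j}.$$

We call $a$ the strategy's *vector* at that level. It does not depend on how the verifier chooses $z$, or on what the other prover is asked. Let $z'$ denote $z$ with coordinate $j$ flipped.

**Lemma 3.1** (Strategies are vectors).

1. $\pi$ is a probability distribution, and it is the law of $z$ when this prover leads.
2. $a(z)^2+a(z')^2\le2\pi(z)$ and $\|a\|\le1$. A probe ending at $z$ reveals $\pi(z)$, $a(z)$ and $a(z')$.
3. Let $\|\psi\|\le1$, with $\psi\ge0$ if the level is $0$. For $B=O(w+\log(1/\xi))$, some strategy has $\|a-\psi\|\le\xi$. It can be computed from $\psi$ in time $2^w\mathrm{poly}(B)$.

*Proof.* Item 1 is the chain rule. The prover never sees $z_j$, so it sends the same messages on $z$ and $z'$. This gives item 2.

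For item 3, set $2\pi(z)=\psi(z)^2+\psi(z')^2+2^{1-w}(1-\|\psi\|^2)$. Announce the conditional probabilities of $\pi$, and then send the two values of $\psi$ divided by $\sqrt{2\pi(z)}$, or zeros if $\pi(z)=0$. Without rounding, $a=\psi$. Rounding toward zero changes each $\pi(z)$ by at most $w2^{-B}$, and hence each $a(z)$ by $O(\sqrt{w2^{-B}})$. ∎

**Lemma 3.2** (Distance estimation). Probe one prover at level $t\ge1$ and the other at level $t-1$, with a uniformly random leader. Let their strategies define $(\pi,a)$ and $(\bar\pi,\bar a)$, respectively. The verifier can compute

$$X=\frac{\big(a(z)-F_t(\bar a)(z)\big)^2}{(\pi(z)+\bar\pi(z))/2}.$$

Moreover, $0\le X\le8$ and $\mathbb EX=\|a-F_t(\bar a)\|^2$.

*Proof.* The second prover's hidden coordinate is $j_t$, so the verifier learns both inputs of the gate that produces $F_t(\bar a)(z)$. Gates do not increase norms, so $F_t(\bar a)(z)^2\le2\bar\pi(z)$. Also $a(z)^2\le2\pi(z)$. The numerator is therefore at most $4(\pi(z)+\bar\pi(z))$. The denominator is the probability of $z$, and the numerator vanishes whenever that probability does. ∎

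### 3.2 Scoring against a sample

The next lemma ties level $0$ to the data. Its second-moment bound is what makes our sample complexity optimal.

**Lemma 3.3** (Sample score). Let $\psi=\sqrt{\mathcal D}$, and let $u,v$ be nonnegative vectors of norm at most $1$. Suppose $\|v-\psi\|\le\zeta$ and $\|v\|^2\ge1-4\zeta^2$. Put $e=\|u-v\|^2$ and $s=(u-v)/(u+v)$ entrywise, with $0/0=0$. Then

$$\mathbb E_{\mathcal D}[s]\le-e/8+10\zeta^2\qquad\text{and}\qquad\mathbb E_{\mathcal D}[s^2]\le2e+2\zeta^2.$$

*Proof.* Entrywise, $|s|\le1$, $|vs|\le|u-v|$, and

$$v^2s=\frac{v(u-v)}2-\frac{v(u-v)^2}{2(u+v)}\le\frac{v(u-v)}2.$$

Hence $\sum v^2s\le(\|u\|^2-\|v\|^2-e)/4\le\zeta^2-e/4$. Expanding $\psi=v+(\psi-v)$ and applying Cauchy–Schwarz gives

$$\sum\psi^2s\le(\zeta^2-e/4)+2\zeta\sqrt e+\zeta^2.$$

The first bound follows from $2\zeta\sqrt e\le e/8+8\zeta^2$. The second follows from $\|\psi s\|\le\sqrt e+\zeta$. ∎

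## 4 A refereed protocol for nonexpansive circuits

**Theorem 4.1** (Certifiable sampling without queries). Fix a nonexpansive circuit $F$, an integer $m\ge0$, and $\varepsilon,\beta\in(0,1/2)$. There is a protocol in which the verifier outputs a weighted list of wires, viewed as a measure $\hat\nu$, with the following guarantees.

1. Suppose an honest prover holds a distribution $\widetilde{\mathcal D}$ with $\|\sqrt{\widetilde{\mathcal D}}-\sqrt{\mathcal D}\|\le\varepsilon/120$. Fix any strategy of the other prover, and any family $\Phi$ of at most $2^m$ functions $\{0,1\}^w\to[0,1]$. With probability at least $1-\beta$,
$$|\hat\nu(\varphi)-F[\mathcal D](\varphi)|\le\varepsilon\quad\text{for all }\varphi\in\Phi.$$
2. The verifier draws $O(\varepsilon^{-2}\log(1/\beta))$ samples.
3. The communication and verifier runtime are $\mathrm{poly}(w,T,m,1/\varepsilon,\log(1/\beta))$. The honest prover's runtime is at most $2^w$ times such a polynomial.

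The protocol does not depend on $\Phi$. A prover can obtain $\widetilde{\mathcal D}$, with probability $0.99$, as the empirical distribution of $O(N/\varepsilon^2)$ samples. Indeed, with $n$ samples the expected value of $\|\sqrt{\widetilde{\mathcal D}}-\sqrt{\mathcal D}\|^2$ is at most $N/n$.

*Proof.* For a sufficiently large constant $C$, set

$$\zeta=\frac\varepsilon{60},\qquad\xi=\frac{\zeta^2}{20T},\qquad k_0=\frac{\ln(5/\beta)}{\zeta^2},\qquad R=\left\lceil\frac{C(T^2k_0+m)}{\zeta^2}\right\rceil.$$

Let $q=k_0/R\le1/4$ and $p=1/2-q$. An honest prover evaluates the circuit on $\sqrt{\widetilde{\mathcal D}}$. It answers probes using Lemma 3.1(3), with accuracy $\xi$ at every level. The payments below are only entries in the verifier's private ledger.

> **Protocol 2 (certifiable sampling without queries).** In each of $R$ rounds, $\mathcal V$ secretly chooses one of three tests.
>
> - **Link**, with probability $1/2$. Choose $t\in[T]$ and $b\in\{0,1\}$ uniformly. Apply Lemma 3.2 with $\mathcal P_b$ at level $t$ and $\mathcal P_{1-b}$ at level $t-1$. Prover $\mathcal P_b$ pays $4TX$ to $\mathcal P_{1-b}$.
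> - **Anchor**, with probability $q$. Draw $x\sim\mathcal D$ and probe both provers at level $0$ on $z=x0^{w-d}$. Let $u(z)$ and $v(z)$ be the values of $\mathcal P_0$ and $\mathcal P_1$. Prover $\mathcal P_1$ pays the signed amount $\frac{16}q\cdot\frac{u(z)-v(z)}{u(z)+v(z)}$ to $\mathcal P_0$.
> - **Readout**, with probability $p$. Probe both provers at level $T$ with a uniformly random leader, whose strategy defines $(\pi,a)$. With probability $a(z)^2/(2\pi(z))$, add $z$ to the leader's list with weight $4/(pR)$.
>
> $\mathcal V$ outputs the list of a prover with nonnegative net income. It aborts if it would need more than $2k_0$ samples.

We analyze the process without the abort, and account for it at the end. By symmetry, let $\mathcal P_1$ be honest, with vectors $v_0,\dots,v_T$. Fix the coins of $\mathcal P_0$. Given the history before round $r$, its strategy defines vectors $u_{0,r},\dots,u_{T,r}$, *before* the test for that round is chosen. Let $e_{t,r}=\|u_{t,r}-v_t\|^2\le4$.

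**Claim 4.2.** With probability at least $1-\beta/5$, the total income of $\mathcal P_0$ from link tests is at most $\sum_r(e_{0,r}-e_{T,r})+2\zeta^2R$.

*Proof.* Fix a round and omit $r$. Each pair $(t,b)$ has probability $1/(4T)$. By Lemma 3.2, the conditional expected income is

$$\sum_{t=1}^T\Big(\|v_t-F_t(u_{t-1})\|^2-\|u_t-F_t(v_{t-1})\|^2\Big).$$

Since $F_t$ is 1-Lipschitz, $\|v_t-F_t(v_{t-1})\|\le2\xi$. The first norm is therefore at most $\sqrt{e_{t-1}}+2\xi$, and the second is at least $\sqrt{e_t}-2\xi$. So the $t$-th term is at most $e_{t-1}-e_t+20\xi$, and the sum is at most $e_0-e_T+\zeta^2$.

Each payment has magnitude at most $32T$. By Azuma's inequality and the choice of $R$, the total exceeds the sum of conditional expectations by more than $\zeta^2R$ with probability at most $\beta/5$. ∎

**Claim 4.3.** With probability at least $1-\beta/5$, the total income of $\mathcal P_0$ from anchor tests is at most $-\sum_re_{0,r}+673\zeta^2R$.

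*Proof.* Let $A_r$ be this income in round $r$. The vector $v_0$ is within $\xi$ of a unit vector and within $\zeta$ of $\sqrt{\mathcal D}$, so Lemma 3.3 applies. Conditioned on the history,

$$\mathbb EA_r\le-2e_{0,r}+160\zeta^2,\qquad\mathbb EA_r^2\le\frac{512}q(e_{0,r}+\zeta^2).$$

Take $\theta=q/512$, so that $|\theta A_r|\le1$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E\exp(\theta A_r)\le\exp\big(\theta(-e_{0,r}+161\zeta^2)\big).$$

Thus $\exp\big(\theta\sum_r(A_r+e_{0,r}-161\zeta^2)\big)$ has expectation at most $1$. Markov's inequality proves the claim, since $\ln(5/\beta)/\theta=512\zeta^2R$. ∎

Let the verifier compute each payment to within $\zeta^2$. If both claims hold and $\mathcal P_0$ is selected, then

$$\frac1R\sum_re_{T,r}\le676\zeta^2=(26\zeta)^2.$$

Write $\psi_T=F(\sqrt{\mathcal D})$. Nonexpansiveness gives $\|v_T-\psi_T\|\le\zeta$. So, whichever prover is selected, its level-$T$ vectors $a_r$ satisfy $\frac1R\sum_r\|a_r-\psi_T\|\le27\zeta$. For every $\varphi\in\Phi$, Cauchy–Schwarz now gives

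$$\Big|\frac1R\sum_r\sum_z\varphi(z)a_r(z)^2-F[\mathcal D](\varphi)\Big|\le\frac1R\sum_r\|a_r-\psi_T\|\,\|a_r+\psi_T\|\le54\zeta.\tag{1}$$

In round $r$, a prover with vector $a_r$ receives wire $z$ on its list with probability exactly $p\,a_r(z)^2/4$. Also $4/p\le16$. Apply Azuma's inequality with a union bound over both provers and all of $\Phi$. Except with probability $\beta/5$, each list's value on each $\varphi$ is within $\zeta$ of $\frac1R\sum_r\sum_z\varphi(z)a_r(z)^2$. Together with (1), the error is at most $55\zeta<\varepsilon$.

The number of anchor tests is binomial with mean $k_0$, so the abort has probability at most $\exp(-k_0/3)\le\beta/5$. Choosing the tests with finitely many random bits accounts for the last $\beta/5$. Finally, a probe uses $O(wB+\log T)$ bits, and all nonzero denominators are at least $2^{-O(wB)}$. Polynomial precision therefore suffices for the payments. ∎

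**Optimality.** Let $\mathcal P_b$ always behave honestly for a coin of bias $1/2+(-1)^b\,2\varepsilon$, where $\varepsilon<1/8$. The provers' behavior then does not depend on which coin is real. The verifier must tell the coins apart on its own, which takes $\Omega(\varepsilon^{-2}\log(1/\beta))$ samples for $\beta\le1/3$. This is the simulation argument of [CLW25].

## 5 Lower bounds for refereed learning without queries

In this section the verifier is computationally unbounded. It receives $k\ge1$ labeled examples with uniformly random $x$, and the protocol uses $c\ge1$ bits. The provers may know the ground truth exactly. At a constant-factor cost in $c$, we assume that the parties send single bits on a fixed schedule. We take $d$ sufficiently large.

### 5.1 Verification without private channels

**Theorem 5.1.** Let $L=\lfloor N/d^2\rfloor$ and $\lambda=1/(20\sqrt L)$. Every open protocol that distinguishes $\mathrm{gain}_\lambda\ge1/10$ from $\mathrm{gain}_\lambda=0$ satisfies $c^4k^3=\Omega(\sqrt N/d)$. The same holds for a single-prover interactive proof of either claim.

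*Proof.* For $z\in\mathbb R^N$, let $\mu_z(x)=\tanh z_x$. We compare

$$Z=L^{-1/2}\sum_{i=1}^LY_i\qquad\text{and}\qquad Z'=L^{-1/2}\sum_{i=1}^LY_i'.$$

Here the $Y_i$ are independent, uniformly random signed parities, and the $Y'_i$ are independent and uniform in $\{\pm1\}^N$. Both kinds of summand have mean zero and identity covariance.

*The two inputs have different gains.* The values $\mu_{Z'}(x)$ are independent, bounded and centered. By Hoeffding's inequality, $\mathrm{gain}_\lambda(\mu_{Z'})=0$ except with probability $2N\exp(-N\lambda^2/2)=o(1)$.

The coordinates of $Z$ are pairwise independent, with $\mathbb EZ_x^2=1$ and $\mathbb EZ_x^4\le3$. By the central limit theorem, for a standard Gaussian $g$,

$$\mathbb E[Z_x\tanh Z_x]\to\mathbb E[g\tanh g]=\mathbb E\,\mathrm{sech}^2g\ge\mathbb E\exp(-g^2)=1/\sqrt3.$$

By Chebyshev's inequality, with probability $1-o(1)$ we have $\frac1N\sum_xZ_x\mu_Z(x)\ge1/2$ and $\frac1N\sum_xZ_x^2\le2$. The model $h=Z/4$ has coefficients of $\ell_1$-norm at most $\sqrt L/4$. It shows that $\mathrm{gain}_\lambda(\mu_Z)\ge\frac14-\frac18-\frac1{40}=\frac1{10}$.

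*The value of the game is nearly smooth.* For a complete transcript $\tau$, let $M_\tau(z)$ be the probability that the verifier, when fed the provers' bits of $\tau$, sends its own bits of $\tau$ and accepts. Evaluate the tree of transcripts by taking sums at the verifier's moves, maxima at $\mathcal P_0$'s moves and minima at $\mathcal P_1$'s moves. Call the result $V(z)$.

As the protocol is open, $\mathcal P_0$ can force acceptance probability at least $V(z)$, and $\mathcal P_1$ can force at most $V(z)$. Correctness thus implies

$$|\mathbb EV(Z)-\mathbb EV(Z')|\ge1/3-o(1).\tag{2}$$

A single-prover proof gives the same inequality, with no minima in the tree.

Add $2^{-c}/100$ to every leaf. With $p=100c$, replace $\max(A,B)$ by $(A^p+B^p)^{1/p}$ and $\min(A,B)$ by $(A^{-p}+B^{-p})^{-1/p}$. The first change adds at most $0.01$, and the second multiplies by a factor within $2^{\pm0.01}$. The resulting function $W$ satisfies $|W-V|\le0.02$.

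Restrict to a line whose direction lies in $\{\pm1\}^N$, and put $\kappa=2k$. Say that a function $\ell$ on the line has *order $j$* if

$$|\ell'|\le\kappa,\qquad|\ell''|\le jp\kappa^2,\qquad|\ell'''|\le8j^2p^2\kappa^3.$$

Constants have order $1$. So does the log-probability of a fixed labeled sample, which equals $\sum_i(y_iz_{x_i}-\ln\cosh z_{x_i})$ plus a constant.

Suppose $\ell=\gamma^{-1}\ln\sum_i\exp(\gamma\ell_i)$, where $1\le|\gamma|\le p$ and each $\ell_i$ has order $j$. Under weights proportional to $\exp(\gamma\ell_i)$,

$$\begin{aligned}\ell'&=\mathbb E\ell_i',\qquad\ell''=\mathbb E\ell_i''+\gamma\operatorname{Var}(\ell_i'),\\\ell'''&=\mathbb E\ell_i'''+3\gamma\operatorname{Cov}(\ell_i',\ell_i'')+\gamma^2\,\mathbb E(\ell_i'-\ell')^3.\end{aligned}$$

Since $8j^2+3j+8\le8(j+1)^2$, the function $\ell$ has order $j+1$. Each leaf is a positive constant plus a nonnegative combination of sample probabilities, so its logarithm has order $2$. Hence $\ln W$ has order $c+2$. As $W\le2$, we get $|W'''|=O(c^4k^3)$.

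Now replace the $Y_i$ by the $Y_i'$ one at a time. At each step the Taylor terms of degree at most two have equal expectations, and the remainder is $O(c^4k^3L^{-3/2})$. Therefore $|\mathbb EW(Z)-\mathbb EW(Z')|=O(c^4k^3/\sqrt L)$. Comparing with (2) completes the proof. ∎

### 5.2 Verification with private channels

Write $\mathrm{dist}(h,f)=\Pr_x[h(x)\ne f(x)]$. A class $\mathcal H\subseteq\{\pm1\}^N$ is *$K$-wise independent* if it supports a distribution under which any $K$ values are independent uniform signs. Call $f$ *far* if $\mathrm{dist}(h,f)\ge1/4$ for all $h\in\mathcal H$.

**Theorem 5.2.** There is an absolute constant $\gamma>0$ such that the following holds. Let $\mathcal H$ be $K$-wise independent, with $|\mathcal H|\le2^{N/10}$. Every refereed protocol that distinguishes members of $\mathcal H$ from far functions satisfies $c+kd=\Omega(K^\gamma)$.

We first extract a factorization from the protocol. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

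**Lemma 5.3.** Given such a protocol, the matrix $k\cdot\mathrm{dist}(h,f)-1/3$, indexed by $h\in\mathcal H$ and far $f$, has nonnegative rank $2^{O(c+kd)}$.

*Proof.* Describe a prover's strategy by a vector $p$ indexed by partial conversations on its channel. The entry $p(\tau)$ is the probability that the prover gives the answers in $\tau$ when it receives the verifier's bits in $\tau$. The strategies are exactly the vectors $p\ge0$ with $p(\emptyset)=1$ and $p(\tau v0)+p(\tau v1)=p(\tau)$ for each next verifier bit $v$. By Farkas' lemma, an affine function that is nonnegative on this polytope agrees there with a linear form having nonnegative coefficients.

For a labeled sample $(x,y)$, let $\mathrm{Acc}_{x,y}(p,q)$ and $\mathrm{Rej}_{x,y}(p,q)$ be the probabilities of acceptance and rejection under strategies $p,q$. They sum to $1$, and both are bilinear forms with nonnegative coefficients. Put $\mathrm{Acc}_f=\mathbb E_x\mathrm{Acc}_{x,f(x)}$.

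Let $p_h$ be the honest strategy of $\mathcal P_0$ on $h$, and let $q_f$ be that of $\mathcal P_1$ on $f$. For all strategies $p,q$,

$$\mathrm{Acc}_h(p_h,q)-2/3\ge0\qquad\text{and}\qquad1/3-\mathrm{Acc}_f(p,q_f)\ge0.$$

Apply Farkas' lemma to each inequality, substitute $q=q_f$ and $p=p_h$, and add. This shows that the matrix

$$\mathrm{Acc}_h(p_h,q_f)-\mathrm{Acc}_f(p_h,q_f)-1/3$$

has nonnegative rank $2^{O(c)}$. Subtracting it from $k\cdot\mathrm{dist}(h,f)-1/3$ leaves

$$\mathbb E_x\sum_{y\ne y'}\mathbf 1[h(x)=y]\,\mathbf 1[f(x)=y']\,\Big((\Delta(y,y')-1)+\mathrm{Rej}_{x,y}(p_h,q_f)+\mathrm{Acc}_{x,y'}(p_h,q_f)\Big),$$

where $\Delta$ is the Hamming distance on $\{\pm1\}^k$. This matrix has nonnegative rank at most $(4N)^k2^{O(c)}$. ∎

The next two lemmas use $L^p$ norms for the standard Gaussian measure on $\mathbb R^N$. Let $g^{=i}$ be the degree-$i$ Hermite component of $g$, and let $U_zg=\sum_iz^ig^{=i}$. For real $t\in[0,1]$, we have $U_tg(x)=\mathbb E\,g(tx+\sqrt{1-t^2}\,G)$ with $G$ standard Gaussian. We use two classical facts.

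- **Hypercontractivity** [OD14, Ch. 11]: $\|U_\theta g\|_2\le\|g\|_{1+\theta^2}$ for $0\le\theta\le1$.
- **Stein's sector bound** [Ste70, Ch. III]: $\|U_zg\|_4\le\|g\|_4$ for complex $z$ with $|\arg z|<\ln(1/|z|)$, and for $z=0$.

**Lemma 5.4.** There is an absolute constant $A$ such that, for all $g\in L^4$, $\eta\in(0,1)$ and $m\ge1$, some polynomial $Q$ of degree at most $m$ satisfies

$$\|U_{1-\eta}g-Q\|_4\le2\eta^{-A}\exp(-m\eta^A)\,\|g\|_4.$$

*Proof.* For $|y|<1$, let $\omega(y)=1-(1-y)^{1/A}$. We first check that $z=\omega(y)$ satisfies the sector condition when $A$ is large. Write $z=1-re^{i\theta}$, where $0<r<2^{1/A}$ and $|\theta|<\pi/(2A)$. The condition holds if $|z|<e^{-\pi}$. Otherwise $\operatorname{Re}z\ge e^{-\pi}/2$, because $z$ is within $O(1/A)$ of $[0,1]$. Then $|\arg z|=O(r/A)$. On the other hand, $|z|^2=1-r(2\cos\theta-r)\le1-r/2$, so $\ln(1/|z|)\ge r/4$.

By density, it suffices to prove the bound for polynomial $g$ without the factor $2$. Expand $U_{\omega(y)}g=\sum_iy^iH_i$. Since $\omega(0)=0$, each $H_i$ is a real polynomial of degree at most $i$. Cauchy's estimate and the sector bound give $\|H_i\|_4\le\|g\|_4$. Take $y=1-\eta^A$, so that $\omega(y)=1-\eta$, and let $Q=\sum_{i\le m}y^iH_i$. ∎

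**Lemma 5.5** (Smoothed nonnegative functions are almost squares). Let $b:\mathbb R^N\to[0,1]$, let $s\ge2$ be an integer, and let $t=\sqrt{1-\sigma^2}$ with $\sigma\in(0,1)$. There is a polynomial $Q$ of degree $(s/\sigma)^{O(1)}$ such that $\|U_tb-Q^2\|_2\le7e^{-s}$.

*Proof.* Put $\bar b=(1-e^{-s})b+e^{-s}$, $u=U_t\bar b$ and $v=\sqrt u$. Then $e^{-s}\le u\le1$. We show that $v$ is close in $L^4$ to a polynomial.

Fix $x$ and let $b_x(y)=\bar b(tx+\sigma y)$. Gaussian integration by parts gives

$$\|\nabla^iu(x)\|=\sqrt{i!}\,(t/\sigma)^i\,\|b_x^{=i}\|_2,$$

where tensors carry the Frobenius norm. Hypercontractivity with $\theta^2=1/s$ gives

$$s^{-i/2}\|b_x^{=i}\|_2\le\|b_x\|_{1+1/s}\le u(x)^{1-1/s}\le e\,u(x).$$

Set $n=2s$ and $J=e\sqrt{ns}/\sigma$. It follows that $\|\nabla^iu(x)\|\le J^iu(x)$ for $1\le i\le n$.

Apply Faà di Bruno's formula to $v=\sqrt u$. There are at most $n^n$ partitions of $[n]$. A partition with $\ell$ blocks contributes a tensor of norm at most $\ell!\,u^{1/2-\ell}\cdot u^\ell J^n$. Hence $\|\nabla^nv\|\le(n^2J)^n$ everywhere. Now use

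$$\mathbb E\|\nabla^nv\|^2=\sum_ii(i-1)\cdots(i-n+1)\,\|v^{=i}\|_2^2.$$

Treating $i<2n$ and $i\ge2n$ separately, we obtain

$$\sum_ii^{2s}\|v^{=i}\|_2^2\le(2n)^n+2^n(n^2J)^{2n}\le M^{2s}$$

for some $M=(s/\sigma)^{O(1)}$.

Let $\eta=1/(2e^2M)$ and $r=(I-U_{1-\eta})^sv$. Since $1-(1-\eta)^i\le\eta i$, we have $\|r\|_2\le(\eta M)^s$. Also $\|r\|_\infty\le2^s$. Therefore $\|r\|_4\le(\|r\|_2\|r\|_\infty)^{1/2}\le e^{-s}$.

The binomial expansion shows that $v-r=U_{1-\eta}g$ for some $g$ with $\|g\|_\infty\le2^s$. Lemma 5.4 gives a polynomial $Q$ of degree $(s/\sigma)^{O(1)}$ with $\|v-r-Q\|_4\le e^{-s}$. Thus

$$\|u-Q^2\|_2\le\|v-Q\|_4\,\|v+Q\|_4\le6e^{-s}.$$

Finally, $|u-U_tb|\le e^{-s}$. ∎

*Proof of Theorem 5.2.* We may assume $k\le N$. Let $\sigma=1/(10k)$, $t=\sqrt{1-\sigma^2}$, $D=\lfloor K/2\rfloor$, and $s=C(c+kd)$ for a large integer constant $C$. Suppose that $K$ exceeds a sufficiently large fixed power of $s$. Then $t^D\le\sigma$, and the squares in Lemma 5.5 have degree at most $D$. We derive a contradiction.

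Draw $h$ from the $K$-wise independent distribution. Set $X_x=h(x)|G_x|$ for an independent standard Gaussian vector $G$. Then $X$ has Gaussian moments up to degree $K$. In particular, polynomials of degree at most $D$ have the same $L^2$ norm under $X$ as under $G$.

View a function $b$ on $\{\pm1\}^N$ as a function on $\mathbb R^N$ by taking signs. Define a linear functional on matrices indexed by $\mathcal H\times\{\pm1\}^N$ through

$$\Gamma(a\otimes b)=\mathbb E\big[a(h)\cdot(U_tb)^{\le D}(X)\big].$$

It satisfies $\Gamma(1)=1$ and $|\Gamma(a\otimes b)|\le\|a\|_\infty\|b\|_2$.

Let $a$ and $b$ take values in $[0,1]$, and take $Q$ from Lemma 5.5. The polynomial $(U_tb)^{\le D}-Q^2=(U_tb-Q^2)^{\le D}$ has $L^2$ norm at most $7e^{-s}$, also under $X$. Since $aQ^2\ge0$,

$$\Gamma(a\otimes b)\ge-7e^{-s}.\tag{3}$$

Next, Sheppard's formula states that $\mathbb E[\mathrm{sign}\cdot U_t\,\mathrm{sign}]=\frac2\pi\arcsin t$, which is at least $1-\sigma$. Each $X_x$ is standard Gaussian, so $\Gamma$ assigns value at least $1-\sigma-t^D$ to the matrix $h(x)f(x)$. Since $\mathrm{dist}(h,f)=(1-\mathbb E_xh(x)f(x))/2$, we get

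$$\Gamma(k\cdot\mathrm{dist})\le k(\sigma+t^D)/2\le1/10.$$

Let $S(h,f)=(k\cdot\mathrm{dist}(h,f)-1/3)\,\mathbf 1[f\text{ is far}]$. A uniform $f$ fails to be far with probability $\delta\le2^{N/10}e^{-N/8}$. Hence

$$\Gamma(S)\le\tfrac1{10}-\tfrac13+(k+1)\sqrt\delta<-\tfrac15.$$

By Lemma 5.3, $S$ is a sum of $2^{O(c+kd)}$ nonnegative rank-one matrices. Each has entries at most $k$, so it has the form $k\,a\otimes b$ with $a,b$ taking values in $[0,1]$. By (3), $\Gamma(S)\ge-7k\,2^{O(c+kd)}e^{-s}>-1/5$ when $C$ is large. This is a contradiction. ∎

**Corollary 5.6.** Let $\mathcal H$ consist of the functions $(-1)^P$, where $P$ is an $\mathbb F_2$-polynomial of degree at most $d/3$. Distinguishing $\mathcal H$ from far functions with random examples requires $\max(c,k)=2^{\Omega(d)}$. With query access, one query and $\mathrm{poly}(d)$ communication suffice.

*Proof.* The dual of this Reed–Muller code has distance $2^{\lfloor d/3\rfloor+1}$, so $\mathcal H$ is $2^{\lfloor d/3\rfloor}$-wise independent. Also $\log_2|\mathcal H|=o(N)$. Theorem 5.2 gives the lower bound.

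For the upper bound, each prover may name a monomial of degree greater than $d/3$. Its coefficient is the parity of the number of $-1$ values of $f$ on the corresponding subcube. The verifier computes this with the certifiable sum protocol of [CLW25], and rejects if it is odd. Their query delegation lemma reduces the number of queries to one. ∎

## 6 Applications of our protocol

### 6.1 Quantum examples from classical samples

A *quantum example* [BJ99] is the state $|\psi_{\mathcal D}\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x\rangle$. We use Hadamard, Toffoli and NOT gates, which are universal for quantum computation [Aha03].

**Corollary 6.1.** Let $Q$ be a quantum circuit with $T$ gates on $w$ qubits, whose input is $|\psi_{\mathcal D}\rangle^{\otimes n}$ followed by zeros. With two competing classical provers who know $\mathcal D$, a classical verifier can do either of the following:

- estimate the acceptance probability of $Q$ within $\varepsilon$, with probability at least $1-\beta$;
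- output a string whose law is within total variation distance $O(\varepsilon+\beta)$ of the measured output of $Q$.

It draws $O(n\varepsilon^{-2}\log(1/\beta))$ samples from $\mathcal D$ and runs in time $\mathrm{poly}(w,T,1/\varepsilon,\log(1/\beta))$.

*Proof.* The input state has amplitude vector $\sqrt{\mathcal D^n}$. Each gate acts on pairs of amplitudes that differ in its target qubit, by the Hadamard matrix, a swap or the identity. So $Q$ is a nonexpansive circuit. Apply Theorem 4.1 to $\mathcal D^n$ with $m=1$. The first assertion follows immediately.

For the second, draw a wire from $\hat\nu$ normalized, and output a fixed string if the protocol aborts or the list is empty. For any set $E$, the guarantee for $\Phi=\{\mathbf 1_E,1\}$ shows that the probability of landing in $E$ is correct to within $O(\varepsilon+\beta)$. The protocol does not depend on $E$, so this bounds the total variation distance. ∎

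The linear dependence on $n$ is optimal. With $O(n)$ quantum examples one can distinguish coins of bias $1/2\pm1/\sqrt n$, and the argument at the end of Section 4 then applies.

### 6.2 Learning a distribution up to relabeling

Let $\mathcal D^\downarrow$ be the distribution on $[N]$ that lists the probabilities of $\mathcal D$ in nonincreasing order.

**Corollary 6.2.** With $O(\varepsilon^{-2}\log(1/\beta))$ samples and in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\beta))$, the verifier can output a piecewise constant distribution within total variation distance $\varepsilon$ of $\mathcal D^\downarrow$, with probability at least $1-\beta$. The honest prover's runtime is at most $N$ times such a polynomial.

*Proof.* The comparator $(a,b)\mapsto(\max(a,b),\min(a,b))$ is nonexpansive by the rearrangement inequality. Batcher's bitonic network [Bat68] sorts $2^d$ wires in $d(d+1)/2$ layers, each of which compares wires differing in one fixed coordinate. It is therefore a nonexpansive circuit with output measure $\mathcal D^\downarrow$.

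Birgé's decomposition [Bir87] is an explicit partition of $[N]$ into $m=O(d/\varepsilon)$ intervals, such that averaging within intervals changes any monotone distribution by at most $\varepsilon$ in total variation. Let $\Phi$ consist of the indicators of unions of these intervals. Theorem 4.1 gives $\sum_I|\hat\nu(I)-\mathcal D^\downarrow(I)|\le2\varepsilon$. Normalizing $\hat\nu$ and averaging it within intervals gives error $O(\varepsilon)$. Rescale $\varepsilon$. ∎

### 6.3 Regression with exponentially many features

**Corollary 6.3.** For any given $\lambda\ge0$ of polynomial bit length, the verifier can estimate $\mathrm{gain}_\lambda(\mu)$ within $\varepsilon$, with probability at least $1-\beta$. It uses $O(\varepsilon^{-2}\log(1/\beta))$ labeled examples and time $\mathrm{poly}(d,1/\varepsilon,\log(1/\beta))$.

*Proof.* The input wires $(x,\pm1)$ carry $\sqrt{(1\pm\mu(x))/(2N)}$. Along the label coordinate, apply

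$$(a,b)\mapsto\left(\frac{a^2-b^2}{2\sqrt{a^2+b^2}},\,0\right),$$

with $0\mapsto0$. In polar coordinates the first entry is $\frac12r\cos2\theta$, whose gradient has norm at most $1$. So the gate is nonexpansive, and it produces $\mu(x)/(2\sqrt N)$.

Next, $d$ Hadamard layers produce $\hat\mu(s)/2$. A final layer applies $a\mapsto(|a|-\lambda/2)_+$ to every wire. The output measure has total mass $\mathrm{gain}_\lambda(\mu)/4$. Apply Theorem 4.1 with $\Phi=\{1\}$ and error $\varepsilon/4$. ∎

Together with Theorem 5.1, this gives an exponential separation between private and open refereeing from samples.
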